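# One Call Suffices: Black-Box Symmetrisation of Markov Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic symmetrisation makes an $H$-equivariant Markov kernel $G$-equivariant by drawing one sample from it at a randomly transformed input. We ask whether algorithms that call the kernel many times, adaptively, can symmetrise in more situations than algorithms that call it once. For all Borel actions of second countable locally compact groups, and along every continuous homomorphism $H\to G$, we prove that they cannot. Suppose an algorithm that halts almost surely has equivariance error $\varepsilon$ and changes already equivariant kernels by at most $\delta$, both in total variation. If $\varepsilon+2\delta<1$, then some algorithm that draws a single sample has no error of either kind. The constant $1$ is sharp. The single-sample algorithm has a normal form, which extends the procedure of Cornish (2024) by an ergodic resampling of the output. This step accommodates noncompact stabilisers, for which that procedure can fail to exist. When stabilisers are compact, we show that it already applies wherever any algorithm does.

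## 1 Introduction

A stochastic neural network with inputs in $X$ and outputs in $Y$ is a Markov kernel $k:X\to Y$, which assigns a distribution $k(x)$ to each input. When a group $G$ acts on both spaces, $k$ is *equivariant* if

$$k(g\cdot x)=g\cdot k(x)\qquad\text{for all } g\in G,\ x\in X, \tag{1}$$

where the right-hand side is a pushforward. Often the available network satisfies (1) only for a subgroup $H$, or more generally along a homomorphism $\varphi:H\to G$. Cornish (2024) calls a map from $H$-equivariant to $G$-equivariant kernels a *symmetrisation procedure*. Such a procedure is *stable* if it fixes every kernel that is $G$-equivariant already.

**Symmetrisation by precomposition.** Cornish obtains a stable procedure from any equivariant kernel $\gamma:X\to G/H$. Given a section $s:G/H\to G$, it reads

$$\mathbf C\sim\gamma(x)\qquad \mathbf G:=s(\mathbf C)\qquad \mathbf Y\sim k(\mathbf G^{-1}\cdot x)\qquad\text{return }\mathbf G\cdot\mathbf Y. \tag{2}$$

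This includes canonicalisation (Kaba et al., 2023). After taking expectations, it also includes frame averaging (Puny et al., 2022) and probabilistic symmetrisation (Kim et al., 2023).

The procedure (2) is singled out by requiring naturality in $Y$. An algorithm written for one particular problem need not be natural, however. It may call $k$ many times, choose each input in light of earlier answers, and combine the answers nonlinearly. It may also settle for being approximately correct. Since $\gamma$ need not exist when $G$ is noncompact, this raises a question:

> Which symmetrisation problems can be solved by calling the network at all, and how many calls do they need?

**Main result.** Theorem 3.6 gives a dichotomy. For every $\varphi$, $X$ and $Y$, either one sample suffices for exact and stable symmetrisation, or every algorithm has $\varepsilon+2\delta\ge1$. In the first case the procedure can be taken to have the form

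$$\mathbf G\sim\gamma(x)\qquad \mathbf Y\sim k(\mathbf G^{-1}\cdot x)\qquad \mathbf Y'\sim r(x,\mathbf G\cdot\mathbf Y)\qquad\text{return }\mathbf Y', \tag{3}$$

except at inputs where symmetry alone determines the output distribution. Here $\gamma$ satisfies a weaker condition than in (2), and $r$ resamples the output from its ergodic component under the stabiliser of $x$.

This has three consequences:

- For compact stabilisers, (2) is complete: no algorithm solves a problem that it cannot.
- For noncompact stabilisers, (3) is strictly more general. It applies, for instance, to all representations of real algebraic groups.
- For stationary random inputs with no symmetries of their own, symmetrisation is possible exactly when $\overline{\varphi(H)}$ has finite covolume in $G$.

Our results concern measurable kernels and worst-case errors. We make no claim that the resulting procedures are continuous, or that $\gamma$ and $r$ are cheap to compute.

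**Frames and query complexity.** Our condition on $\gamma$ extends to homomorphisms the weakly equivariant frames of Dym et al. (2024), which Shumaylov et al. (2025) carried over to noncompact Lie groups. Dym et al. observe that such frames give invariance but need not give equivariance. For compact stabilisers, averaging over the stabiliser is a familiar remedy, and $r$ is a substitute for it that needs no compactness. Its source is the ergodic decomposition of Farrell (1962) and Varadarajan (1963), treated categorically by Moss and Perrone (2023).

Ma et al. (2024) relate frames to canonicalisations, and Zhou et al. (2026) compare several methods for noncompact groups. The closest lower bounds we know are those of Tahmasebi and Weber (2026). They consider finite groups and linear averages with weights independent of the input, and find exact symmetry exponentially more costly than approximate symmetry. We allow arbitrary adaptive algorithms and infinite groups, and find that for equivariance in distribution there is no such gap.

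**Proof idea.** Two runs of a good algorithm at inputs in the same $G$-orbit must make overlapping calls, modulo $H$. Otherwise a hybrid network would fool one of them. This is a randomised form of the classical fact that certificates for opposite values of a Boolean function intersect.

For intersecting families of finite sets of bounded size, small Borel sets meeting every member were constructed by Caicedo et al. (2011), and modulo a subequivalence relation by de Rancourt and Miller (2021, Proposition 4.1). Our calls are random and unbounded in number, so we work with square roots of their distributions and select the element of least norm in a convex hull. That device comes from ergodic theory (Alaoglu and Birkhoff, 1940; Hajian and Ito, 1969). Here it must be carried out measurably on the $H$-invariant $\sigma$-algebra, which need not be countably generated.

**Outline.** Section 2 fixes notation. Section 3 defines black-box algorithms and states the theorem. Section 4 constructs the procedure (3), and Section 5 reduces every algorithm to it. Section 6 gives consequences and examples. The longer measurability arguments are in the Appendix.

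## 2 Background

### 2.1 Groups, actions and kernels

Throughout, $G$ and $H$ are second countable locally compact Hausdorff groups, and $\varphi:H\to G$ is a continuous homomorphism. A *$G$-space* is a standard Borel space with a Borel action of $G$. On any $G$-space, $H$ acts through $\varphi$. The space $P(Y)$ of probability measures on a $G$-space $Y$ is again a $G$-space, and a Markov kernel $X\to Y$ is a Borel map $X\to P(Y)$. We write $k(B|x)$ for $k(x)(B)$, and put $\mathrm{tv}(\mu,\nu):=\sup_B|\mu(B)-\nu(B)|$.

We fix nonempty $G$-spaces $X$ and $Y$. The orbit and stabiliser of $x$ are $Gx$ and $G_x$, and $\mathcal I$ is the $\sigma$-algebra of $H$-invariant Borel subsets of $X$. Let $\mathcal K_H\supseteq\mathcal K_G$ be the sets of $H$-equivariant and $G$-equivariant kernels $X\to Y$.

We assume that $\mathcal K_G$ is nonempty, since otherwise there is nothing for a procedure to return, and we fix $k_0\in\mathcal K_G$. If $Y$ has a fixed point, the constant kernel at that point will do.

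### 2.2 Measure-theoretic facts

We use the following results. All spaces in them are standard Borel.

**(F1)** Stabilisers in a $G$-space are closed (Kechris, 1995, 9.17).

**(F2)** Let $R\subseteq W\times Z$ be Borel. Its projection to $W$ is Borel, and a point of each nonempty section $R_w$ can be chosen as a Borel function of $w$, in each of these cases (Kechris, 1995, 18.18, 18.7, 18.10):

- $Z$ is Polish and the sections are $\sigma$-compact.
- Some Markov kernel $\kappa$ has $\kappa(R_w|w)>0$ for all $w$.
- The sections are countable. In this case countably many Borel functions enumerate the nonempty sections.

**(F3)** Every $G$-space has a Borel subset meeting each orbit in a nonempty countable set (Kechris, 1992). Every Borel equivalence relation with countable classes is induced by a Borel action of a countable group (Feldman and Moore, 1977).

**(F4)** If $\mu_w\ll\lambda_w$ are Borel families of finite measures, then $d\mu_w/d\lambda_w$ has a jointly Borel version (Kallenberg, 2017, Theorem 1.28).

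**(F5)** Suppose a countable group acts on $Z$ by Borel maps and preserves some probability measure. Then there is a kernel $\beta:Z\to Z$, constant on orbits and with ergodic invariant values, with the following property. Under every invariant probability measure, $\beta(C|\cdot)$ is a conditional probability of $C$ given the invariant Borel sets (Farrell, 1962; Varadarajan, 1963).

**(F6)** If the orbits of a $G$-space are the fibres of a Borel map, then there is a *Borel canonical form*: an invariant Borel map $c$ with $c(x)\in Gx$ for all $x$ (Burgess, 1979; Kechris, 1995, 18.20).

**Lemma 2.1.** *The set $E:=\{(x,z):z\in Gx\}$ is Borel, and there are Borel maps as follows:*

1. *$t:E\to G$ with $t(x,z)\cdot z=x$;*
2. *$c_1,c_2,\ldots:X\to G$ such that $\{c_i(x)\}_i$ is a dense subset of $G_x$;*
3. *$s_1,s_2,\ldots:X\to X$ such that $\{s_j(x)\}_j$ is a subset of $Gx$ depending only on $Gx$.*

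*Proof.* By (F1), each set $\{g:g\cdot z=x\}$ is closed, and hence $\sigma$-compact. So (F2) gives the claims about $E$ and $t$. Let $(U_i)$ be a countable base of $G$. Use (F2) to choose $c_i(x)\in U_i\cap G_x$ when this set is nonempty, and take $c_i(x):=e$ otherwise. Finally, let the $s_j(x)$ enumerate $S\cap Gx$, where $S$ is the set from (F3). ∎

## 3 Black-box symmetrisation procedures

### 3.1 Samplers

We give algorithms generous access to the network: a call at $z$ reveals the whole distribution $k(z)$.

**Definition 3.1.** A *sampler* $A$ is a sequence of Borel maps
$$a_n:X\times[0,1]\times P(Y)^n\to X\sqcup Y,\qquad n\ge0.$$
To run it on a kernel $k$ at an input $x$, draw a uniform seed $\mathbf U$. After calls at $\mathbf Z_1,\dots,\mathbf Z_n$, compute $a_n(x,\mathbf U,k(\mathbf Z_1),\dots,k(\mathbf Z_n))$. If this lies in $X$, it is the next call $\mathbf Z_{n+1}$. If it lies in $Y$, it is returned.

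We require the number $\mathbf N$ of calls to be almost surely finite for every $k\in\mathcal K_H$ and $x\in X$. The law of the returned value is denoted $A(k)(x)$.

No bound is placed on $\mathbf N$ or its mean, and calls may leave the orbit of $x$. An algorithm that sees only samples from $k$ is a special case, since it can generate them from $k(z)$ and part of the seed.

**Definition 3.2.** The *equivariance error* and *stability error* of $A$ are
$$\varepsilon(A):=\sup_{k\in\mathcal K_H,\ g,\ x}\mathrm{tv}\big(A(k)(g\cdot x),\,g\cdot A(k)(x)\big),\qquad \delta(A):=\sup_{k\in\mathcal K_G,\ x}\mathrm{tv}\big(A(k)(x),\,k(x)\big).$$

Both errors vanish exactly when $A$ implements a stable symmetrisation procedure.

### 3.2 Frames along a homomorphism

**Definition 3.3.** Let $D\subseteq X$ be Borel and $G$-invariant. A *$\varphi$-frame* on $D$ is a Markov kernel $\gamma:D\to G$ such that, for each $B\in\mathcal I$, the function
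$$x\mapsto\gamma(\{g:g^{-1}\cdot x\in B\}\,|\,x)$$
is $G$-invariant.

**Example 3.4.** Suppose $H$ is a closed subgroup and $\gamma:D\to G/H$ is equivariant. Then $s\circ\gamma$ is a frame for any Borel section $s$. Indeed, whether $g^{-1}\cdot x\in B$ depends only on $(gH,x)$, and is unchanged when this pair is replaced by $(agH,a\cdot x)$.

A Borel canonical form $c$ also gives a frame, along every $\varphi$, namely the deterministic kernel $x\mapsto t(x,c(x))$.

### 3.3 The dichotomy

An equivariant kernel must take a $G_x$-invariant value at $x$. Sometimes this leaves only one possibility.

**Definition 3.5.** Let $M_x$ be the set of $G_x$-invariant probability measures on $Y$. We call $x$ *rigid* if $M_x=\{k_0(x)\}$.

For example, if $G$ acts trivially on $Y$ and $|Y|\ge2$, then no input is rigid.

**Theorem 3.6.** *The following are equivalent.*

- *(a) Some sampler $A$ has $\varepsilon(A)+2\delta(A)<1$.*
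- *(b) Some stable symmetrisation procedure $\mathcal K_H\to\mathcal K_G$ is implemented by a sampler that makes at most one call, and uses it only to draw one sample.*
- *(c) There is a $\varphi$-frame on some $G$-invariant Borel set $D$ containing every input that is not rigid.*

*When these hold, the sampler in (b) may be taken to run (3) on $D$ and to sample from $k_0$ elsewhere.*

Clearly (b) implies (a). We prove that (c) implies (b) in Section 4.3, and that (a) implies (c) in Section 5.3.

## 4 A one-call methodology for symmetrisation

### 4.1 Motivating idea

A frame already symmetrises those kernels that respect stabilisers.

**Lemma 4.1.** *Let $\gamma$ be a $\varphi$-frame on $D$, and let $\ell:D\to Y'$ be an $H$-equivariant kernel into any $G$-space. If $\ell(z)$ is $G_z$-invariant for every $z\in D$, then the following kernel is $G$-equivariant:*
$$\ell^\gamma(x):=\int g\cdot\ell(g^{-1}\cdot x)\,\gamma(dg|x).$$

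*Proof.* Fix $x\in D$ and a Borel set $C\subseteq Y'$. Define a Borel function by $F(z):=(t(x,z)\cdot\ell(z))(C)$ on $Gx$, and $F:=0$ elsewhere. If $z=g^{-1}\cdot x$, then $t(x,z)^{-1}g\in G_z$. Hence
$$F(g^{-1}\cdot x)=(g\cdot\ell(g^{-1}\cdot x))(C)\qquad\text{for all }g\in G.$$
Since $\ell$ is $H$-equivariant, the right-hand side is unchanged when $g$ is replaced by $g\varphi(h)$. So $F$ is $\mathcal I$-measurable. For $a\in G$, applying the same identity to $a^{-1}g$ gives
$$\ell^\gamma(a\cdot C\,|\,a\cdot x)=\int F(g^{-1}a\cdot x)\,\gamma(dg|a\cdot x)=\int F(g^{-1}\cdot x)\,\gamma(dg|x)=\ell^\gamma(C|x),$$
where the middle step is the frame property. ∎

It remains to make an arbitrary kernel respect stabilisers, using only one sample from it.

### 4.2 Ergodic resampling

Let $\Gamma_x$ be the countable group generated by the $c_i(x)$. By (F1) applied to $P(Y)$, the set $M_x$ consists exactly of the $\Gamma_x$-invariant probability measures. Its extreme points are therefore the $\Gamma_x$-ergodic measures, and we call them simply *ergodic*.

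Distinct ergodic elements are mutually singular. By (F5), $M_x$ has at least two of them unless $x$ is rigid. The map $\nu\mapsto g\cdot\nu$ is an affine bijection $M_x\to M_{g\cdot x}$, so it preserves ergodicity.

**Proposition 4.2.** *There is a Markov kernel $r:X\times Y\to Y$ such that, for all $g$, $x$ and $y$:*

- *(R1) $r(g\cdot x,g\cdot y)=g\cdot r(x,y)$;*
- *(R2) $r(x,y)\in M_x$;*
- *(R3) $\int r(x,y')\,\nu(dy')=\nu$ for every $\nu\in M_x$.*

*There is also a Borel map $x\mapsto\nu_x$ such that $\nu_x$ is an ergodic element of $M_x$ for every $x$.*

*Proof.* See Section A of the Appendix. ∎

The map $x\mapsto\nu_x$ is used only in Section 5, and need not be equivariant.

### 4.3 End-to-end procedure

*Proof that (c) implies (b).* Run (3) when $x\in D$, and sample from $k_0(x)$ otherwise. Given $k\in\mathcal K_H$, put
$$\ell(z):=\int r(z,y)\,k(dy|z).$$
This kernel is $H$-equivariant by (R1), and $\ell(z)\in M_z$ by (R2). Also by (R1), we have $r(x,g\cdot y)=g\cdot r(g^{-1}\cdot x,y)$, so the output of (3) has law $\ell^\gamma(x)$. By Lemma 4.1, the resulting kernel is $G$-equivariant on $D$. On the invariant complement of $D$ it equals $k_0$.

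Now suppose $k\in\mathcal K_G$. Then $k(z)\in M_z$, so $\ell=k$ by (R3), and the integrand defining $\ell^\gamma(x)$ is constantly $k(x)$. Every $x\notin D$ is rigid, so there $k_0(x)=k(x)$. Hence the procedure is stable. ∎

## 5 From many calls to one

### 5.1 Call measures

Fix a sampler $A$ as in (a), write $\varepsilon$ and $\delta$ for its errors, and set
$$\eta:=(1-\varepsilon-2\delta)/3>0.$$
Run $A$ on $k\in\mathcal K_G$ at $x$, and let $n$ be least with $\mathbb P(\mathbf N>n)\le\eta$. The *call measure* of this run is the finite measure
$$Q_{k,x}(B):=\sum_{i=1}^n\mathbb P(\mathbf N\ge i,\ \mathbf Z_i\in B\cap Gx).$$

Suppose $\tilde k\in\mathcal K_H$ agrees with $k$ outside $B\cap Gx$. With a common seed, the runs on $k$ and $\tilde k$ coincide unless the run on $k$ makes a call in $B\cap Gx$. A union bound gives
$$\mathrm{tv}\big(A(k)(x),A(\tilde k)(x)\big)\le Q_{k,x}(B)+\eta. \tag{4}$$

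**Lemma 5.1.** *Suppose $k,k'\in\mathcal K_G$ agree outside an orbit $O$ and take mutually singular values on $O$. Then*
$$Q_{k,x}(B)+Q_{k',x'}(X\setminus B)\ge\eta\qquad\text{for all }x,x'\in O,\ B\in\mathcal I.$$

*Proof.* Let $\tilde k$ equal $k'$ on $B$ and $k$ elsewhere. Since $B$ is $H$-invariant, $\tilde k\in\mathcal K_H$. It agrees with $k$ outside $O\cap B$, and with $k'$ outside $O\setminus B$. By (4) and the definition of $\delta$,
$$\mathrm{tv}\big(k(x),A(\tilde k)(x)\big)\le\delta+\eta+Q_{k,x}(B),$$
$$\mathrm{tv}\big(k'(x'),A(\tilde k)(x')\big)\le\delta+\eta+Q_{k',x'}(X\setminus B).$$
Write $x'=g\cdot x$. Then $g\cdot A(\tilde k)(x)$ is within $\varepsilon$ of $A(\tilde k)(x')$, while $g\cdot k(x)=k(x')$ is at distance $1$ from $k'(x')$. Since $g$ preserves total variation, the triangle inequality gives
$$1\le\varepsilon+2\delta+2\eta+Q_{k,x}(B)+Q_{k',x'}(X\setminus B).$$
The claim follows from the definition of $\eta$. ∎

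### 5.2 Obtaining a frame

The next result turns measures that overlap along an orbit into measures that agree exactly on $\mathcal I$.

**Proposition 5.2.** *Let $(\mu_z)_{z\in X}$ be a Borel family of finite measures, with $\mu_z$ concentrated on $Gz$, and let $\eta>0$. There is a $\varphi$-frame on a $G$-invariant Borel set $D$ that contains every $x$ for which some finite measure $\rho$ satisfies*
$$\mu_z(B)+\rho(X\setminus B)\ge\eta\qquad\text{for all }z\in Gx,\ B\in\mathcal I. \tag{5}$$

The measure $\rho$ may depend on $x$ arbitrarily, and the masses of the $\mu_z$ may be unbounded.

*Proof.* **Construction.** Define a probability measure concentrated on $Gx$ by
$$\lambda_x:=\sum_{j\ge1}2^{-j}\,\frac{\mu_{s_j(x)}+\delta_{s_j(x)}}{\mu_{s_j(x)}(X)+1},$$
where $\delta_z$ is the point mass at $z$. Then $\mu_{s_j(x)}\le 2^j(\mu_{s_j(x)}(X)+1)\lambda_x$. After rescaling, Lemma B.2 gives Borel functions $f_j(x,z)\ge0$, each $H$-invariant in $z$, with
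$$\mu_{s_j(x)}(B)=\int_Bf_j(x,z)\,\lambda_x(dz)\qquad\text{for all }B\in\mathcal I.$$

Let $v(x,\cdot)$ be the element of least norm in the closed convex hull of $\{\sqrt{f_j(x,\cdot)}\}_j$ in $L^2(X,\mathcal I,\lambda_x)$. By Lemma B.1, we may take $v$ to be jointly Borel and $H$-invariant in its second argument. Put
$$\pi_x(dz):=v(x,z)^2\,\lambda_x(dz).$$
This is a Borel family of finite measures, and $\pi_x$ is concentrated on $Gx$.

**Invariance.** Let $x'\in Gx$. The sets $\{s_j(x)\}_j$ and $\{s_j(x')\}_j$ coincide, so $\lambda_x$ and $\lambda_{x'}$ are equivalent. Let $b$ be the density of $\lambda_x|_{\mathcal I}$ with respect to $\lambda_{x'}|_{\mathcal I}$. Multiplication by $\sqrt b$ is a unitary map
$$L^2(X,\mathcal I,\lambda_x)\to L^2(X,\mathcal I,\lambda_{x'}).$$
By the chain rule for densities, it carries the set $\{\sqrt{f_j(x,\cdot)}\}_j$ onto $\{\sqrt{f_j(x',\cdot)}\}_j$. The element of least norm is unique, so $v(x',\cdot)=v(x,\cdot)\sqrt b$ almost everywhere. Thus $\pi_x$ and $\pi_{x'}$ agree on $\mathcal I$.

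In particular, the Borel set $D:=\{x:\pi_x(X)>0\}$ is $G$-invariant. For $x\in D$, let $\gamma(x)$ be the law of $t(x,\mathbf Z)$, where $\mathbf Z\sim\pi_x/\pi_x(X)$. Since $t(x,\mathbf Z)^{-1}\cdot x=\mathbf Z$, this is a $\varphi$-frame.

**Nonvanishing.** Suppose (5) holds at $x$, and drop $x$ from the notation for $f_j$ and $v$. Take the Lebesgue decomposition of $\rho|_{\mathcal I}$ with respect to $\lambda_x|_{\mathcal I}$. Let $w$ be the $\mathcal I$-measurable density of the absolutely continuous part, and let $N\in\mathcal I$ be a $\lambda_x$-null set carrying the singular part. Applying (5) with $z=s_j(x)$ and $B=\{f_j\le w\}\cup N$ gives
$$\eta\le\int\min(f_j,w)\,d\lambda_x\le\int\sqrt{f_j}\,\sqrt w\,d\lambda_x\qquad\text{for every }j.$$
Since $\sqrt w\in L^2(\lambda_x)$, the bound passes to the closed convex hull. Hence $\int v\sqrt w\,d\lambda_x\ge\eta$, so $v\ne0$ and $x\in D$. ∎

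### 5.3 Completing the proof

*Proof that (a) implies (c).* For $x\in X$ and $\nu\in M_x$, define
$$k^{x,\nu}(z):=\begin{cases}t(z,x)\cdot\nu&\text{if }z\in Gx,\\ k_0(z)&\text{otherwise.}\end{cases}$$
Since $\nu$ is $G_x$-invariant, $k^{x,\nu}(g\cdot x)=g\cdot\nu$ for all $g$. So $k^{x,\nu}\in\mathcal K_G$.

With $\nu_z$ from Proposition 4.2, write $k^z:=k^{z,\nu_z}$ and $\mu_z:=Q_{k^z,z}$. The map $(z,z')\mapsto k^z(z')$ is Borel. The calls made when $A$ runs on $k^z$ at $z$ are therefore Borel functions of $z$ and the seed, and so $(\mu_z)$ is a Borel family.

By Proposition 5.2, it suffices to verify (5) when $x$ is not rigid. Choose distinct ergodic $\nu,\nu'\in M_x$, and set
$$\rho:=Q_{k^{x,\nu},x}+Q_{k^{x,\nu'},x}.$$
Let $z\in Gx$. The measures $k^{x,\nu}(z)$ and $k^{x,\nu'}(z)$ are distinct ergodic elements of $M_z$, so at least one of them is singular to $\nu_z$. Call the corresponding kernel $k'$. By equivariance, $k^z$ and $k'$ take mutually singular values on all of $Gx$, and they agree elsewhere. For every $B\in\mathcal I$, Lemma 5.1 now gives
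$$\mu_z(B)+\rho(X\setminus B)\ge Q_{k^z,z}(B)+Q_{k',x}(X\setminus B)\ge\eta.$$
This completes the proof of Theorem 3.6. ∎

**Remark 5.3.** Suppose $G$ acts trivially on $Y$, and take $k_0$ to be a constant point mass. The ergodic measures are then point masses, so every network used in this section is deterministic. For invariance, it is therefore enough in (a) to bound the errors on deterministic networks.

## 6 Examples

Call the problem $(\varphi,X,Y)$ *solvable* if the conditions of Theorem 3.6 hold.

### 6.1 Sharpness

**Example 6.1.** Let $G=\mathbb Z$ act on the circle $X$ by an irrational rotation and on $Y=\{0,1\}$ trivially, and let $H$ be trivial. If $\gamma$ were a frame on $X$, the law of $\mathbf G^{-1}\cdot x$ would be an invariant Borel function of $x$. By ergodicity it would be constant almost everywhere. This is impossible, since that law is concentrated on $Gx$ and orbits are null. So the problem is not solvable.

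Now consider the sampler that draws from $k(x)$ with probability $p$, and otherwise tosses a fair coin. It has $\varepsilon\le p$ and $\delta\le(1-p)/2$. The constant in Theorem 3.6 is therefore sharp along the whole line $\varepsilon+2\delta=1$, and no number of calls improves on this sampler.

Stable symmetrisation procedures do exist here as abstract maps: one replaces $k(\{1\}|x)$ by $\sup_g k(\{1\}|g\cdot x)$. So the requirement that samplers halt is essential.

**Example 6.2.** Randomness is essential too. Keep the same actions, with rotation angle $\alpha$, and take $H=p\mathbb Z$ for a prime $p$. A uniform element of $\{0,\dots,p-1\}$ is a frame, so one random call suffices.

Suppose instead that a sampler ignores its seed and stably symmetrises all $H$-invariant Borel functions $X\to\{0,1\}$. We claim that it must sometimes make at least $p$ calls. For $b\in\{0,1\}^{\mathbb Z/p}$, let $f_{x,b}$ equal $b_{j\bmod p}$ at $x+j\alpha$ and vanish off the orbit of $x$. Let $\Phi_x(b)$ be the output on $f_{x,b}$ at $x$, which is Borel in $x$.

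With $(\sigma b)_j:=b_{j+1}$, we have $f_{x+\alpha,\sigma b}=f_{x,b}$, and so $\Phi_{x+\alpha}\circ\sigma=\Phi_x$. Since rotation by $p\alpha$ is ergodic, $\Phi_x$ equals a fixed $\sigma$-invariant function $\Phi$ for almost every $x$. Stability gives $\Phi(0,\dots,0)=0$ and $\Phi(1,\dots,1)=1$.

We finish with the argument of Rivest and Vuillemin (1976). All other $\sigma$-orbits have size $p$, so $\sum_b(-1)^{|b|}\Phi(b)\equiv(-1)^p\pmod p$. A decision tree of depth less than $p$ would partition the cube into subcubes of positive dimension on which $\Phi$ is constant. The sum would then vanish, which is a contradiction.

### 6.2 Compact stabilisers

**Proposition 6.3.** *Suppose $\varphi$ is the inclusion of a closed subgroup and every $G_x$ is compact. Then the problem is solvable if and only if there is an equivariant kernel $D\to G/H$ on some invariant Borel set $D$ containing every input that is not rigid. In that case the procedure (2) applies on $D$.*

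*Proof.* One direction is Example 3.4. Conversely, let $\gamma$ be a frame on $D$, and let $m_z$ be the Haar probability measure of $G_z$. It is the unique $m\in P(G)$ with $m(G_z)=1$ and $c_i(z)\cdot m=m$ for all $i$. So $z\mapsto m_z$ has a Borel graph, and is therefore Borel.

Let $\ell(z)$ be the image of $m_z$ in $G/H$. This measure is $G_z$-invariant, and $\ell$ is $H$-equivariant because $m_{h\cdot z}=h\,m_zh^{-1}$. By Lemma 4.1, $\ell^\gamma$ is $G$-equivariant. ∎

### 6.3 Noncompact stabilisers

**Proposition 6.4.** *If $X$ has a Borel canonical form, then the problem is solvable. The converse holds when $H$ is trivial and no input is rigid.*

*Proof.* The first claim follows from Example 3.4. For the converse, take a frame on $X$. The law of $\mathbf G^{-1}\cdot x$ is an invariant Borel function of $x$ and is concentrated on $Gx$. The fibres of this function are therefore the orbits, and (F6) applies. ∎

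In a representation of a real algebraic group, the orbits are locally closed (Zimmer, 1984, Theorem 3.1.3). Each orbit is then determined by which basic open sets it meets, so (F6) gives a Borel canonical form. Hence (3) applies whenever $X$ and $Y$ are such representations, along every $\varphi$.

**Example 6.5.** Let $G=\mathrm{GL}(d,\mathbb R)$ act on $X=Y=\mathbb R^{d\times d}$ by conjugation, with $d\ge2$. The matrix exponential is equivariant for this action, of which the experiments of Cornish (2024) use the subgroup $\mathrm O(d)$.

For compact $H$, no equivariant kernel $\gamma:X\to G/H$ exists. Indeed, a compact set $K$ with $\gamma(K|x)>1/2$ would meet $g\cdot K$ for every $g\in G_x$, which forces $G_x$ to be compact. But a matrix with distinct real eigenvalues has a noncompact stabiliser, even modulo scalars.

The procedure (3) does apply, and on these matrices it has a simple instance. Diagonalise $x$ with its eigenvalues in increasing order, sample from $k$ there, delete the off-diagonal entries, and conjugate back. The deletion satisfies (R3), because a probability measure invariant under conjugation by all invertible diagonal matrices is concentrated on diagonal matrices.

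**Example 6.6.** Let $G=\mathbb Z$ act trivially on a space $X$ of labels and by shifts on $Y=\{0,1\}^{\mathbb Z}$, with $H$ trivial. The task is to make a conditional time series model stationary. The procedure (2) would need a uniform distribution on $\mathbb Z$.

For (3), draw one sequence from $k(x)$. If every finite word has a limiting frequency along its positive half, return a fresh sample from the stationary process with those frequencies. Otherwise return the zero sequence. Here (R3) follows from Birkhoff's ergodic theorem.

### 6.4 Stationary inputs

**Proposition 6.7.** *Let $L$ be the closure of $\varphi(H)$. If $G/L$ has a $G$-invariant probability measure, then the problem is solvable. The converse holds if $|Y|\ge2$ and $X$ has an invariant probability measure under which almost every stabiliser is trivial.*

*Proof.* Let $\sigma$ be an invariant probability measure on $G/L$, let $q:G\to G/L$ be the projection, and let $m\in P(G)$ be equivalent to Haar measure. Quasi-invariant measures on $G/L$ are all equivalent, so we may put $\gamma:=\big((d\sigma/dq_*m)\circ q\big)\,m$. This measure is absolutely continuous and projects to $\sigma$.

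Given $B\in\mathcal I$ and $x\in X$, the function $\psi(g):=\mathbb 1_B(g^{-1}\cdot x)$ is right $\varphi(H)$-invariant. Translation is continuous in $L^1_{\mathrm{loc}}(G)$, so each right translation by an element of $L$ fixes $\psi$ almost everywhere. Thus $\psi=\bar\psi\circ q$ almost everywhere for some Borel $\bar\psi$ (Zimmer, 1984, Appendix B). For $a\in G$ we obtain
$$\gamma\{g:g^{-1}a\cdot x\in B\}=\int\psi(a^{-1}g)\,\gamma(dg)=\int\bar\psi(a^{-1}\cdot c)\,\sigma(dc),$$
which does not depend on $a$. So the constant kernel $\gamma$ is a frame on $X$.

For the converse, the inputs with trivial stabiliser form an invariant Borel set $X_0$ by Lemma 2.1. None of them is rigid, so there is a frame on $X_0$. Apply Lemma 4.1 with $\ell$ the constant point mass at $L\in G/L$. This gives an equivariant kernel $X_0\to G/L$. Its integral against the invariant measure on $X_0$ is an invariant probability measure on $G/L$. ∎

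**Example 6.8.** Let $X$ be the space of locally finite subsets of the plane, let $G=\mathbb R^2\rtimes\mathrm{SL}(2,\mathbb R)$, and let $Y=\{0,1\}$ with the trivial action. The homogeneous Poisson process is $G$-invariant. Almost surely its triangles all have different areas, so its stabiliser is trivial.

For $H=\mathrm{SE}(2)$, the space $G/H$ is the hyperbolic plane, which has no invariant probability measure. Every algorithm that tries to upgrade $\mathrm{SE}(2)$-invariant classifiers to $G$-invariant ones therefore has $\varepsilon+2\delta\ge1$. The same holds when $H$ is generated by the translations and upper triangular matrices, even though $G/H$ is then compact. In contrast, one call upgrades invariance under the lattice $\mathbb Z^2\rtimes\mathrm{SL}(2,\mathbb Z)$ exactly.

## A Proofs: A one-call methodology for symmetrisation

*Proof of Proposition 4.2.* We first decompose under all stabilisers at once, and then make the result equivariant.

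**A simultaneous decomposition.** Let the free group on countably many generators act on $X\times Y$, with the $i$th generator acting by
$$(x,y)\mapsto(x,c_i(x)\cdot y).$$
For $\nu\in M_x$, the measure $\delta_x\otimes\nu$ is invariant. Such measures exist because $k_0(x)\in M_x$. Let $\beta$ be the kernel from (F5), and let $r_0(x,y)$ be the $Y$-marginal of $\beta(x,y)$.

Consider the Borel set
$$R:=\{(x,y):\beta(\{x\}\times Y\,|\,x,y)=1\}.$$
For $(x,y)\in R$, the measure $r_0(x,y)$ is an ergodic element of $M_x$. For $\nu\in M_x$, (F5) gives $\int\beta(x,y)\,\nu(dy)=\delta_x\otimes\nu$. Hence
$$\nu(R_x)=1\qquad\text{and}\qquad\int r_0(x,y)\,\nu(dy)=\nu. \tag{6}$$
In particular $k_0(R_x|x)=1$, so (F2) gives a Borel choice $y(x)\in R_x$. We set $\nu_x:=r_0(x,y(x))$.

**Equivariance almost everywhere.** Fix $x$, a measure $\nu\in M_x$ and a Borel set $C\subseteq Y$. If $C'\subseteq Y$ is $\Gamma_x$-invariant, then $\{x\}\times C'$ is invariant under the free group. So by (F5), $r_0(C|x,\cdot)$ is a conditional probability of $C$ under $\nu$ given the $\Gamma_x$-invariant Borel sets.

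Since $\Gamma_x$ is countable, this function is the orthogonal projection of $\mathbb 1_C$ onto the $\Gamma_x$-fixed vectors in $L^2(\nu)$. The representation of $G_x$ on $L^2(\nu)$ is strongly continuous, and $\Gamma_x$ is dense in $G_x$. These vectors are therefore exactly the $G_x$-fixed vectors.

For $g\in G$, the map $y\mapsto g\cdot y$ is an isomorphism $(Y,\nu)\to(Y,g\cdot\nu)$ that conjugates $G_x$ to $G_{g\cdot x}$. It therefore intertwines the two projections:
$$r_0(g\cdot C\,|\,g\cdot x,g\cdot y)=r_0(C|x,y)\qquad\text{for }\nu\text{-almost every }y.$$
Put $\theta(g,x,y):=g^{-1}\cdot r_0(g\cdot x,g\cdot y)$, and fix $m\in P(G)$ equivalent to Haar measure. Letting $C$ range over a countable generating algebra and applying Fubini's theorem, we find that for $\nu$-almost every $y$,
$$\theta(g,x,y)=r_0(x,y)\qquad\text{for }m\text{-almost every }g. \tag{7}$$

**Equivariance everywhere.** Put $\bar r(x,y):=\int\theta(g,x,y)\,m(dg)$. Let $\Omega$ be the set of pairs $(x,y)$ such that $\theta(\cdot,x,y)=\bar r(x,y)$ almost everywhere and $\bar r(x,y)\in M_x$. This set is Borel, since the second condition says that every $c_i(x)$ fixes $\bar r(x,y)$.

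For $a\in G$ we have
$$\theta(g,a\cdot x,a\cdot y)=a\cdot\theta(ga,x,y).$$
Right translations preserve Haar null sets. It follows that $\Omega$ is $G$-invariant and that $\bar r$ is equivariant on $\Omega$.

Define $r(x,y):=\bar r(x,y)$ on $\Omega$, and $r(x,y):=k_0(x)$ elsewhere. Then (R1) and (R2) hold at every point. For $\nu\in M_x$, equations (6) and (7) show that $(x,y)\in\Omega$ and $r(x,y)=r_0(x,y)$ for $\nu$-almost every $y$. So (R3) follows from (6). ∎

## B Proofs: From many calls to one

In this section $W$ and $Z$ are standard Borel spaces.

### B.1 Elements of least norm

**Lemma B.1.** *Let $(\lambda_w)_{w\in W}$ be a Borel family of probability measures on $Z$. Let $u_1,u_2,\ldots:W\times Z\to\mathbb R$ be Borel, with $u_i(w,\cdot)\in L^2(\lambda_w)$. There is a Borel function $v$ such that, for every $w$, $v(w,\cdot)$ represents the element of least norm in the closed convex hull of the $u_i(w,\cdot)$. If every $u_i$ is invariant under a group acting on $Z$, then $v$ may be taken to be invariant too.*

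*Proof.* Enumerate the finite rational convex combinations of the $u_i$ as $p_1,p_2,\ldots$. Let $i_n(w)$ be the least $i$ with
$$\|p_i(w,\cdot)\|^2\le\inf_j\|p_j(w,\cdot)\|^2+4^{-n}.$$
This is a Borel function of $w$.

Let $v_w$ be the element of least norm. Every $p$ in the hull satisfies $\langle p-v_w,v_w\rangle\ge0$, and hence $\|p-v_w\|^2\le\|p\|^2-\|v_w\|^2$. So $p_{i_n(w)}(w,\cdot)$ is within $2^{-n}$ of $v_w$ in $L^2(\lambda_w)$, and converges to it almost everywhere.

Define $v(w,z):=\lim_np_{i_n(w)}(w,z)$ where this limit exists and is finite, and $v(w,z):=0$ elsewhere. This formula preserves invariance in $z$. ∎

### B.2 Densities on the invariant σ-algebra

**Lemma B.2.** *Let $\mu_w\le\lambda_w$, for $w\in W$, be Borel families of measures on $X$, with each $\lambda_w$ a probability measure. There is a Borel function $f:W\times X\to[0,1]$, $H$-invariant in its second argument, such that*
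$$\mu_w(B)=\int_Bf(w,z)\,\lambda_w(dz)\qquad\text{for all }w\in W,\ B\in\mathcal I.$$

*Proof.* **Reduction to a countable group.** Apply (F2), (F3) and Lemma 2.1 to the action of $H$. This gives a Borel set $T\subseteq X$, a Borel map $\tau:X\to T$ with $\tau(z)\in Hz$, and a countable group $\Lambda$ acting on $T$ whose orbits are the sets $T\cap Hz$.

Each $B\in\mathcal I$ equals $\tau^{-1}(B\cap T)$, and $B\cap T$ is $\Lambda$-invariant. So if $f'$ solves the problem for $\Lambda$ and the measures $\tau_*\mu_w\le\tau_*\lambda_w$, then $f(w,z):=f'(w,\tau(z))$ solves the original one. We may thus assume that the acting group is a countable group $\Lambda$.

Choose weights $a_h>0$, for $h\in\Lambda$, that sum to one. Replace $\lambda_w$ by $\sum_ha_h\,h\cdot\lambda_w$, and do the same for $\mu_w$. This preserves the inequality between them and the integral of every bounded invariant function. We may therefore also assume that each $\lambda_w$ is quasi-invariant.

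**Projection onto invariant functions.** Let $m_{h,w}$ be the minimum of the measures $\lambda_w$ and $h^{-1}\cdot\lambda_w$. It is equivalent to $\lambda_w$, and it is Borel in $w$ by (F4). Both $m_{h,w}$ and $h\cdot m_{h,w}$ are at most $\lambda_w$.

For $C$ in a countable algebra generating the Borel sets, (F4) gives a bounded, jointly Borel density $u_{h,C}(w,\cdot)$ of
$$h\cdot(m_{h,w}|_C)-m_{h,w}|_C$$
with respect to $\lambda_w$. For $\psi\in L^2(\lambda_w)$,
$$\langle\psi,u_{h,C}(w,\cdot)\rangle=\int_C\big(\psi(h\cdot z)-\psi(z)\big)\,m_{h,w}(dz).$$
Hence the orthogonal complement of all the $u_{h,C}(w,\cdot)$ is the space $V_w$ of almost everywhere invariant functions.

Let $f_0:W\times X\to[0,1]$ be a Borel version of $d\mu_w/d\lambda_w$. Apply Lemma B.1 to the countable family $f_0+\operatorname{span}_{\mathbb Q}\{u_{h,C}\}$. At each $w$, its closed convex hull is $f_0(w,\cdot)+V_w^\perp$. We therefore obtain a Borel function $f_1$ such that $f_1(w,\cdot)$ is the projection of $f_0(w,\cdot)$ onto $V_w$.

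Since $\Lambda$ is countable, this projection is the conditional expectation given the invariant Borel sets. It has integral $\mu_w(B)$ over each invariant set $B$, and truncating it to $[0,1]$ changes it only on a $\lambda_w$-null set. After this truncation, put
$$f(w,z):=\inf_{h\in\Lambda}f_1(w,h\cdot z).$$
This function is Borel and invariant, and $f(w,\cdot)=f_1(w,\cdot)$ holds $\lambda_w$-almost everywhere for every $w$. ∎
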